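\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Ltwo}{\mathscr{L}_2}
\newcommand{\half}{\tfrac{1}{2}}
\allowdisplaybreaks

\begin{document}

\title{A short proof of the max-plus fundamental solution theorem for a class of differential Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The differential Riccati equation (DRE) of $\Ltwo$-gain analysis is studied under two assumptions: the underlying system is controllable, and at least one symmetric solution exists for all positive time. A theorem of Dower and Zhang expresses solutions of this DRE as Schur complements formed from the Hessian of a max-plus kernel, and decides their existence up to a given time by one matrix inequality. A short, self-contained proof of that theorem is given. A completion of squares evaluates the kernel in terms of an arbitrary solution of the DRE. The theorem follows by using this identity twice, once for the global solution and once for the solution sought. Semiconvex duality, the comparison principle for DREs, and the matrix inversion lemma are not needed. The proof covers every symmetric initial condition and also yields the associated semigroup law.
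\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Value functions of linear quadratic control problems are propagated by differential Riccati equations (DREs) \cite{AM,GL}. For the $\Ltwo$-gain of a linear system with matrices $A\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$, the relevant DRE is
\begin{equation}
\dot P_t = A'P_t+P_tA+P_tBB'P_t+C'C .
\label{eq:DRE}
\end{equation}
Each symmetric initial condition $P_0$ determines a symmetric solution on a maximal interval $[0,t^*(P_0))$, which may be bounded.

A fundamental solution is computed once, from $A$, $B$, $C$, and then delivers the solution for any initial condition. The classical example is the transition matrix of a linear Hamiltonian system \cite{Reid,DM}. Others come from the max-plus linearity of dynamic programming \cite{FM,McE,Des}. Among these is the \emph{max-plus primal space fundamental solution} $\Lambda_t$ of Dower and Zhang \cite{DZ,DZj}, which is the Hessian of the value of a control problem with both endpoints fixed. Their main theorem \cite[Theorem 3.11]{DZ} assumes that $(A,B)$ is controllable and that $t^*(M)=+\infty$ for an invertible symmetric $M$. For $P_0>M$, it gives $P_t$ as a Schur complement formed from $\Lambda_t$ and $P_0$, and identifies $t^*(P_0)$ through the inequality $P_0+\Lambda_t^{22}<0$. The proof in \cite{DZ} uses semiconvex duality, an auxiliary DRE of order $2n$ with its $4n\times4n$ symplectic matrix, a comparison principle, and two applications of the Woodbury identity.

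The closest earlier work is that of Deshpande \cite{Des}, who allows time-varying coefficients. There, the kernel is found by solving a parameterized family of control problems and minimizing over the parameter \cite[Theorems 2.1, 3.2]{Des}. A further maximization gives the Schur complement formula for solutions that are assumed to exist \cite[Corollary 4.1]{Des}. The existence criterion is stated in \cite[Remark 4.2]{Des}, on the grounds that this maximum is finite, but without an argument that the DRE solution then extends over the interval. Another available route starts from the classical formulae expressing one Riccati solution through another \cite{Reid,Lai}. These must be converted to Schur complement form, and the kernel must still be evaluated separately.

In this paper, the theorem is obtained from the evaluation of the kernel alone. That evaluation requires two differentiations and a least norm problem, and may be based on \emph{any} solution of \eqref{eq:DRE}. Based on the global solution, it shows that $\Lambda_t$ is continuous and $\Lambda_t^{22}$ is nondecreasing. Based on the solution sought, it is the Schur complement formula itself, together with the inequality $P_0+\Lambda_t^{22}<0$. That formula then prevents escape for as long as the inequality holds. Two solutions of the DRE are never subtracted or compared, so the conditions that $P_0>M$ and that $M$ be invertible play no role.

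The contribution is this argument, rather than the formulae in it. Reducing a fixed endpoint problem to a minimum energy problem by completing the square is classical, see Brockett \cite{Bro}. The kernel goes back to Fleming and McEneaney \cite{FM}. The expression for it in Lemma \ref{lem:kernel} is equivalent to that in \cite[Theorem 3.2]{Des}, and its independence of the chosen solution is used in \cite[Corollary 3.5]{Des} to relate it to the Hamiltonian transition matrix.

Section \ref{sec:symplectic} fixes the meaning of $t^*(P_0)$ and recalls the symplectic fundamental solution. Section \ref{sec:fund} states the kernel identity and the main theorem, and Section \ref{sec:semigroup} deduces the semigroup law. An example and conclusions follow in Sections \ref{sec:solve} and \ref{sec:conc}. Appendices \ref{app:kernel} and \ref{app:main} contain the whole proof of the main theorem. Appendix \ref{app:agree} checks that $\Lambda_t$ also has the two algebraic descriptions given in \cite{DZ}. Results in \cite{Des,DZ} are cited by their arXiv numbering.

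Throughout, $\Sym^{n\times n}$ is the space of real symmetric $n\times n$ matrices, a prime denotes transposition, and matrix inequalities are meant in the sense of quadratic forms. The $n\times n$ blocks of $U\in\R^{2n\times2n}$ are written $U^{ij}$, $i,j\in\{1,2\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the norm of $\Ltwo\doteq\Ltwo([0,t];\R^m)$.

\section{SYMPLECTIC FUNDAMENTAL SOLUTION}
\label{sec:symplectic}

The right-hand side of \eqref{eq:DRE} is a polynomial map of $\Sym^{n\times n}$ into itself. By the standard existence and continuation theorem for ordinary differential equations, each $P_0\in\Sym^{n\times n}$ therefore has a unique solution on a maximal interval $[0,t^*(P_0))$, with $t^*(P_0)>0$, and
\begin{equation}
t^*(P_0)<\infty \ \Longrightarrow\ P_t \text{ is unbounded as } t\uparrow t^*(P_0).
\label{eq:blowup}
\end{equation}
The \emph{symplectic fundamental solution} $\Sigma_t$ and the associated matrices $X_t$, $Y_t$ are
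\begin{equation}
\begin{gathered}
\Sigma_t\doteq\exp(\mathcal Ht),\qquad
\mathcal H\doteq\begin{bmatrix}-A&-BB'\\ C'C&A'\end{bmatrix},\\
\begin{bmatrix}X_t\\Y_t\end{bmatrix}\doteq\Sigma_t\begin{bmatrix}I\\P_0\end{bmatrix}.
\end{gathered}
\label{eq:Sigma}
\end{equation}
It is classical \cite{Reid} that $P_t=Y_tX_t^{-1}$, and that $t^*(P_0)$ is the first positive time at which $X_t$ is singular, or $+\infty$ if there is none. The latter property serves as the definition of $t^*(P_0)$ in \cite{DZ}, and is rederived in Appendix \ref{app:agree}. The proof of the main theorem uses only \eqref{eq:blowup}.

\section{MAX-PLUS FUNDAMENTAL SOLUTION}
\label{sec:fund}

\subsection{Optimal control problem}

Given $t>0$, $x\in\R^n$, and $w\in\Ltwo$, consider the dynamics and payoff
\begin{gather}
\dot x_s=Ax_s+Bw_s,\qquad x_0=x,
\label{eq:dynamics}\\
J_t(x,w)\doteq\half\int_0^t\bigl(|Cx_s|^2-|w_s|^2\bigr)\,ds .
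\nonumber
\end{gather}
The \emph{max-plus kernel} is the best payoff for a prescribed terminal state,
\begin{equation}
G_t(x,y)\doteq\sup\{J_t(x,w)\mid w\in\Ltwo,\ x_t=y\}.
\label{eq:G}
\end{equation}
This is the kernel of \cite[Theorem 3.6]{DZ}. The name reflects the fact that a terminal payoff $\psi$ produces the value $\sup_y\{G_t(x,y)+\psi(y)\}$, which is a max-plus integral. What matters below is that no solution of \eqref{eq:DRE} appears in \eqref{eq:G}.

\begin{assumption}
\label{ass:M}
There is an $M\in\Sym^{n\times n}$ with $t^*(M)=+\infty$.
\end{assumption}

\begin{assumption}
\label{ass:ctrb}
The pair $(A,B)$ is controllable. That is, for every $t>0$, any state of \eqref{eq:dynamics} can be steered to any other in time $t$.
\end{assumption}

These are the assumptions of \cite{DZ}, less the invertibility of $M$. Any symmetric equilibrium of \eqref{eq:DRE} can serve as $M$.

\subsection{Evaluation of the kernel}

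With a solution $P_t$ of \eqref{eq:DRE}, associate the matrices $F_t$ and $\Gamma_t$ defined on $[0,t^*(P_0))$ by
\begin{equation}
\begin{gathered}
\dot F_t=(A+BB'P_t)'F_t,\qquad F_0=I,\\
\Gamma_t\doteq\int_0^tF_s'BB'F_s\,ds .
\end{gathered}
\label{eq:F}
\end{equation}
Both depend on $P_0$. Both are continuous in $t$, and $\Gamma_t$ is nondecreasing.

\begin{lemma}
\label{lem:kernel}
Let Assumption \ref{ass:ctrb} hold, let $P_0\in\Sym^{n\times n}$, and let $0<t<t^*(P_0)$. Then $\Gamma_t>0$ and, for all $x,y\in\R^n$,
\begin{equation}
\begin{aligned}
2G_t(x,y)={}&x'P_tx-y'P_0y\\
&-(y-F_t'x)'\,\Gamma_t^{-1}(y-F_t'x).
\end{aligned}
\label{eq:identity}
\end{equation}
Equivalently,
\begin{equation}
G_t(x,y)=\half\begin{bmatrix}x\\y\end{bmatrix}'\Lambda_t\begin{bmatrix}x\\y\end{bmatrix},
\label{eq:Lambda}
\end{equation}
where $\Lambda_t\in\Sym^{2n\times2n}$ has blocks
\begin{equation}
\begin{gathered}
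\Lambda_t^{11}=P_t-F_t\Gamma_t^{-1}F_t',\qquad
\Lambda_t^{12}=F_t\Gamma_t^{-1},\\
\Lambda_t^{22}=-P_0-\Gamma_t^{-1}.
\end{gathered}
\label{eq:blocks}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:kernel}.
\end{IEEEproof}

As the Hessian of $G_t$, the matrix $\Lambda_t$ does not depend on $P_0$. Every solution of \eqref{eq:DRE} that exists on $[0,t]$ must therefore give the same result in \eqref{eq:blocks}.

\subsection{Max-plus fundamental solution for DRE \eqref{eq:DRE}}

The main theorem can now be stated.

\begin{theorem}
\label{thm:main}
Let Assumptions \ref{ass:M} and \ref{ass:ctrb} hold. Then, for every $t>0$, the kernel $G_t$ has the form \eqref{eq:Lambda} for a unique $\Lambda_t\in\Sym^{2n\times2n}$. For every $P_0\in\Sym^{n\times n}$ and $t>0$,
\begin{equation}
t<t^*(P_0)\quad\Longleftrightarrow\quad P_0+\Lambda_t^{22}<0,
\label{eq:test}
\end{equation}
and when these conditions hold, the solution of \eqref{eq:DRE} is
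\begin{equation}
P_t=\Lambda_t^{11}-\Lambda_t^{12}(P_0+\Lambda_t^{22})^{-1}(\Lambda_t^{12})'.
\label{eq:P}
\end{equation}
In particular,
\begin{equation}
t^*(P_0)=\sup\{t>0\mid P_0+\Lambda_t^{22}<0\}.
\label{eq:escape}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

\begin{remark}
Under Assumption \ref{ass:ctrb} alone, the same proof gives \eqref{eq:test} and \eqref{eq:P} for $0<t<t^*(M)$, where $M\in\Sym^{n\times n}$ is arbitrary.
\end{remark}

\subsection{Relation to the auxiliary DRE and to $\Sigma_t$}

For invertible $M$, the Hessian of the kernel is also written in \cite{DZ} as $\Pi^{-1}(Q_t)$ and as $\Pi^{-1}\circ\Xi(\Sigma_t)$. Here $Q_t\in\Sym^{2n\times2n}$ solves an auxiliary DRE. Its block $Q_t^{11}$ is the solution of \eqref{eq:DRE} starting at $M$, and
\begin{equation}
\begin{aligned}
\dot Q_t^{12}&=(A+BB'Q_t^{11})'Q_t^{12},& Q_0^{12}&=-M,\\
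\dot Q_t^{22}&=(Q_t^{12})'BB'Q_t^{12},& Q_0^{22}&=M.
\end{aligned}
\label{eq:Q}
\end{equation}
For symmetric $Q$ with $Q^{22}>M$, put $N\doteq(M-Q^{22})^{-1}$ and
\[
\Pi^{-1}(Q)\doteq
\begin{bmatrix}
Q^{11}+Q^{12}NQ^{21}&Q^{12}NM\\
MNQ^{21}&MNM-M
\end{bmatrix}.
\]
For $\Sigma\in\R^{2n\times2n}$ with $X\doteq\Sigma^{11}+\Sigma^{12}M$ invertible, put $Y\doteq\Sigma^{21}+\Sigma^{22}M$ and
\[
\Xi(\Sigma)\doteq
\begin{bmatrix}
YX^{-1}&(YX^{-1}\Sigma^{12}-\Sigma^{22})M\\
-MX^{-1}&M-MX^{-1}\Sigma^{12}M
\end{bmatrix}.
\]

\begin{theorem}
\label{thm:agree}
Let Assumptions \ref{ass:M} and \ref{ass:ctrb} hold, with $M$ invertible. Then $\Pi^{-1}$ and $\Xi$ are one-to-one and, for all $t>0$,
\[
\Lambda_t=\Pi^{-1}(Q_t),\qquad Q_t=\Xi(\Sigma_t).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:agree}.
\end{IEEEproof}

Thus Theorem \ref{thm:main} contains \cite[Theorem 3.11]{DZ}, whichever of the three descriptions is taken as the definition of $\Lambda_t$.

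\section{FUNDAMENTAL SOLUTION SEMIGROUPS}
\label{sec:semigroup}

The law $\Sigma_{t+s}=\Sigma_t\Sigma_s$ is clear from \eqref{eq:Sigma}. Its max-plus counterpart, see \cite[Theorem 4.1]{DZ} and \cite[Theorem 3.3]{Des}, involves the operation
\[
\Lambda\circledast\hat\Lambda\doteq
\begin{bmatrix}\Lambda^{11}&0\\0&\hat\Lambda^{22}\end{bmatrix}
-\begin{bmatrix}\Lambda^{12}\\ \hat\Lambda^{21}\end{bmatrix}
(\Lambda^{22}+\hat\Lambda^{11})^{+}
\begin{bmatrix}\Lambda^{12}\\ \hat\Lambda^{21}\end{bmatrix}',
\]
where $(\cdot)^+$ is the Moore--Penrose inverse. As in \cite{Des}, the law follows by splitting trajectories, and only an ordinary inverse occurs.

\begin{theorem}
\label{thm:semigroup}
Let Assumptions \ref{ass:M} and \ref{ass:ctrb} hold. Then, for all $t,s>0$,
\[
\Lambda_t^{22}+\Lambda_s^{11}<0,\qquad
\Lambda_{t+s}=\Lambda_t\circledast\Lambda_s .
\]
Hence $\{\Lambda_t\}_{t>0}$ is a one-parameter semigroup under $\circledast$.
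\end{theorem}
\begin{IEEEproof}
Take $P_0=M$. As \eqref{eq:DRE} is autonomous, $t^*(P_s)=+\infty$. So \eqref{eq:blocks} and \eqref{eq:test} give
\[
K\doteq\Lambda_t^{22}+\Lambda_s^{11}\le\Lambda_t^{22}+P_s<0 .
\]
An input steering $x$ to $y$ in time $t+s$ is a concatenation of one steering $x$ to some $\eta$ in time $t$ and one steering $\eta$ to $y$ in time $s$, and conversely. The payoffs add, so with $b\doteq\Lambda_t^{21}x+\Lambda_s^{12}y$,
\begin{align*}
2G_{t+s}(x,y)&=\sup_\eta\{2G_t(x,\eta)+2G_s(\eta,y)\}\\
&=x'\Lambda_t^{11}x+y'\Lambda_s^{22}y+\sup_\eta\{\eta'K\eta+2\eta'b\}\\
&=x'\Lambda_t^{11}x+y'\Lambda_s^{22}y-b'K^{-1}b .
\end{align*}
This is the quadratic form of $\Lambda_t\circledast\Lambda_s$. Associativity on $\{\Lambda_t\}_{t>0}$ follows from associativity of addition.
\end{IEEEproof}

\section{SOLVING THE DRE \eqref{eq:DRE}}
\label{sec:solve}

\subsection{Recipe}

Under Assumptions \ref{ass:M} and \ref{ass:ctrb}, the procedure of \cite[Section V]{DZ} applies to every symmetric initial condition. For a time step $\delta>0$, it takes the following form.
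\begin{enumerate}
\item Evaluate $\Lambda_\delta$ from \eqref{eq:blocks}, using the solution starting at $M$.
\item Generate $\Lambda_{(k+1)\delta}=\Lambda_\delta\circledast\Lambda_{k\delta}$ for $k=1,2,\dots$
\item Given $P_0$ and $k$, test whether $P_0+\Lambda_{k\delta}^{22}<0$. If so, \eqref{eq:P} gives $P_{k\delta}$. If not, $t^*(P_0)\le k\delta$.
\end{enumerate}

\subsection{Example}

Let $n=1$, $A=-1$, and $B=C=1$, so that $\dot P_t=(P_t-1)^2$. The equilibrium $M=1$ has $F_t=1$ and $\Gamma_t=t$, whence
\[
\Lambda_t=\begin{bmatrix}1-1/t&1/t\\1/t&-1-1/t\end{bmatrix}.
\]
The test \eqref{eq:test} reads $t(P_0-1)<1$, and \eqref{eq:P} becomes
\[
P_t=1+\frac{P_0-1}{1-t(P_0-1)} .
\]
There is no escape if $P_0\le1$, while $t^*(P_0)=1/(P_0-1)$ if $P_0>1$. The same $\Lambda_t$ thus handles initial conditions on both sides of $M$.

\section{CONCLUSIONS}
\label{sec:conc}

For a controllable system whose DRE has a global symmetric solution, the max-plus solution formula and the escape time test both follow from the identity \eqref{eq:identity} and continuation of solutions. The proof is short because the right-hand side of that identity can be formed from any solution of the DRE, while the left-hand side depends on none.

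\appendices

\section{Proof of Lemma \ref{lem:kernel}}
\label{app:kernel}

Fix $x\in\R^n$ and change the input in \eqref{eq:dynamics} to
\[
v_s\doteq w_s-B'P_{t-s}x_s,\qquad s\in[0,t].
\]
The map $w\mapsto v$ is a bijection of $\Ltwo$. Indeed, given $v$, the linear equation $\dot x_s=(A+BB'P_{t-s})x_s+Bv_s$, $x_0=x$, determines the trajectory, and hence $w$. By \eqref{eq:DRE} and \eqref{eq:F}, for almost every $s$,
\begin{align*}
\tfrac{d}{ds}(x_s'P_{t-s}x_s)
&=2w_s'B'P_{t-s}x_s-|B'P_{t-s}x_s|^2-|Cx_s|^2\\
&=|w_s|^2-|Cx_s|^2-|v_s|^2,\\
\tfrac{d}{ds}(F_{t-s}'x_s)&=F_{t-s}'Bv_s .
\end{align*}
Integration over $[0,t]$ gives
\begin{gather}
2J_t(x,w)=x'P_tx-x_t'P_0x_t-\|v\|^2,
\label{eq:square}\\
x_t-F_t'x=\mathcal Lv\doteq\int_0^tF_{t-s}'Bv_s\,ds .
\label{eq:end}
\end{gather}

By controllability, $x_t$ takes every value in $\R^n$, so \eqref{eq:end} shows that $\mathcal L:\Ltwo\to\R^n$ is onto. Its adjoint $(\mathcal L^*\eta)_s=B'F_{t-s}\eta$ is therefore injective, and $\Gamma_t=\mathcal L\mathcal L^*>0$.

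The constraint $x_t=y$ reads $\mathcal Lv=b$, where $b\doteq y-F_t'x$. The solution $v=\mathcal L^*\Gamma_t^{-1}b$ is orthogonal to $\ker\mathcal L$, so it has the least norm, and its squared norm is $b'\Gamma_t^{-1}b$. Inserting this in \eqref{eq:square} gives \eqref{eq:identity}. Expanding \eqref{eq:identity} gives \eqref{eq:Lambda}, \eqref{eq:blocks}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

First apply Lemma \ref{lem:kernel} to the solution starting at $M$. It shows that $\Lambda_t$ is defined and continuous for all $t>0$. It also shows that $\Lambda_t^{22}=-M-\Gamma_t^{-1}$ is nondecreasing, since $\Gamma_t$ is nondecreasing and inversion reverses the order of positive definite matrices.

Next apply Lemma \ref{lem:kernel} to the solution starting at $P_0$, with its own $F_t$ and $\Gamma_t$. For $0<t<t^*(P_0)$, \eqref{eq:blocks} gives $P_0+\Lambda_t^{22}=-\Gamma_t^{-1}<0$, and so
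\[
\Lambda_t^{11}-\Lambda_t^{12}(P_0+\Lambda_t^{22})^{-1}(\Lambda_t^{12})'
=\Lambda_t^{11}+F_t\Gamma_t^{-1}F_t'=P_t .
\]
This proves \eqref{eq:P} and the forward implication in \eqref{eq:test}.

Conversely, suppose that $P_0+\Lambda_t^{22}<0$ but $\tau\doteq t^*(P_0)\le t$. By monotonicity, $P_0+\Lambda_\tau^{22}<0$, so the right-hand side of \eqref{eq:P} is continuous at time $\tau$. Hence $P_s$ has a finite limit as $s\uparrow\tau$, contrary to \eqref{eq:blowup}. This proves \eqref{eq:test}, and \eqref{eq:escape} follows. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:agree}}
\label{app:agree}

\emph{The auxiliary DRE.} Take $P_0=M$. Comparing \eqref{eq:Q} with \eqref{eq:F},
\begin{equation}
Q_t=\begin{bmatrix}P_t&-F_tM\\-MF_t'&M+M\Gamma_tM\end{bmatrix}.
\label{eq:Qexplicit}
\end{equation}
Hence $Q_t^{22}>M$ and $N=-M^{-1}\Gamma_t^{-1}M^{-1}$. On substitution, the blocks of $\Pi^{-1}(Q_t)$ are exactly those in \eqref{eq:blocks}.

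\emph{The symplectic matrix.} Let $P_0\in\Sym^{n\times n}$ be arbitrary and $0\le t<t^*(P_0)$. Let $(\xi_t,\zeta_t)$ solve the linear system with matrix $\mathcal H$, and put $e_t\doteq\zeta_t-P_t\xi_t$. By \eqref{eq:DRE} and \eqref{eq:F},
\[
\dot e_t=(A+BB'P_t)'e_t,\qquad
\tfrac{d}{dt}(F_t'\xi_t)=-F_t'BB'e_t .
\]
Thus $e_t=F_te_0$ and $F_t'\xi_t=\xi_0-\Gamma_te_0$. Applied columnwise to $(X_t,Y_t)$ and to $(\Sigma_t^{12},\Sigma_t^{22})$, this gives
\begin{equation}
\begin{aligned}
Y_t-P_tX_t&=0,& F_t'X_t&=I,\\
\Sigma_t^{22}-P_t\Sigma_t^{12}&=F_t,& F_t'\Sigma_t^{12}&=-\Gamma_t .
\end{aligned}
\label{eq:four}
\end{equation}
For $P_0=M$, these four relations say that $\Xi(\Sigma_t)$ is defined and equals \eqref{eq:Qexplicit}.

For general $P_0$, the first line of \eqref{eq:four} shows that $X_t$ is invertible and $P_t=Y_tX_t^{-1}$ on $[0,t^*(P_0))$. If $t^*(P_0)$ is finite, \eqref{eq:blowup} then forces $X_{t^*(P_0)}$ to be singular. This confirms the description of $t^*(P_0)$ in Section \ref{sec:symplectic}.

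\emph{Injectivity.} As $M$ is invertible, the $22$, $12$, and $11$ blocks of $\Pi^{-1}(Q)$ determine in turn $Q^{22}$, $Q^{12}$, and $Q^{11}$. Likewise, the $21$, $11$, $22$, and $12$ blocks of $\Xi(\Sigma)$ determine in turn $X$, $Y$, $\Sigma^{12}$, and $\Sigma^{22}$, and hence $\Sigma$. \hfill$\blacksquare$

\end{document}
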